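# A Characterisation of Exact Aggregation in the Krusell–Smith Economy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an equilibrium of the Krusell–Smith economy, with logarithmic utility and log-normal autoregressive productivity, can be described exactly by finitely many aggregate variables. Approximate descriptions of this kind underlie much of the computational work on macroeconomic models with heterogeneous households.

We prove that, from any finitely supported initial wealth distribution, an exact description requires one of three restrictions: capital depreciates fully, one of the two sources of risk is absent, or the description is discontinuous. Outside these cases, $t$ periods of shocks cannot be summarised by fewer than $t$ numbers, whichever statistics are used. The wealth distributions reachable at date $t$ then form a set of Hausdorff dimension at least $t$.

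Conversely, we show how exact aggregation arises under each of the three restrictions.

## 1 Introduction

Models with many heterogeneous households are a standard tool of macroeconomics. Their benchmark is the economy of Krusell and Smith [15], which adds aggregate productivity shocks $z_t$ to the model of Aiyagari [1]. Households face uninsurable income risk and cannot borrow. In order to save optimally they have to forecast prices. Prices depend on aggregate capital $K_t$, and future capital depends on how wealth is distributed today. The natural state variable is therefore a probability measure $\mu_t$.

Krusell and Smith replaced this measure by a vector $s_t\in\mathbb R^n$ and postulated a law of motion of the form
$$s_{t+1}=H(s_t,z_t),\qquad K_t=\kappa(s_t).\tag{1}$$
They found numerically that the mean of $\mu_t$ already gives an excellent fit, and called this *approximate aggregation*. It is generally taken for granted that no choice of $n$ and $s_t$ makes (1) exact; see for example the discussion in [18]. We know of no proof.

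The usual justification goes back to Gorman [12]: total saving is unaffected by redistribution only if individual saving is affine in wealth. But (1) has to hold only for the distributions that the economy actually generates, and $s_t$ need not be the mean. This distinction matters. With logarithmic utility and full depreciation, saving is non-linear and (1) is nevertheless exact with $n=1$, as observed by Werning [19]. Other exact cases come from changing the model so that saving is linear [3] or only finitely many wealth levels occur [8]. Rigorous work on the general case has addressed the existence of equilibria [6, 17] and the quality of the approximation [9].

The obstacle to an impossibility proof is that the savings rule is unknown. It is determined in equilibrium, together with the forecast that one wants to rule out.

### 1.1 Contribution

We prove that exact aggregation is impossible, apart from three exceptional cases, in the continuous-shock version of the model that serves as a computational benchmark, for example in [4]. The variables $s_t$ may be arbitrary functions of the past, and the law of motion may depend on time. The lower bound of $t$ variables at date $t$ is optimal, because one can always store the shocks themselves.

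Our strategy comes from Macdonald and Wäldchen [16], who characterised the parametrised families of distributions that are invariant under ReLU layers. They compose layers to produce measures with arbitrarily many independent segment lengths, recover these lengths from the measure, and compare dimensions. The borrowing limit gives the savings rule the shape of a rectifier, so each period acts on wealth like such a layer. Two new arguments are needed here. We cannot choose the layers, so we need estimates that hold in every equilibrium. We also have to recover the lengths from future values of aggregate capital alone.

### 1.2 Applications

**Moment methods.** The algorithm of [15] forecasts with finitely many moments, and neural network methods learn generalised moments from simulations [13]. No finite number of either removes the forecast error that accuracy tests such as [11] measure.

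**Parametrised distributions.** Other methods project $\mu_t$ onto a family with finitely many parameters [2, 20]. No locally Lipschitz family contains the distributions of a continuous equilibrium, so the projection cannot be avoided.

**Lagged variables.** The vector $s_t$ may include past shocks, past prices and latent variables. Hence capital does not obey any continuous autoregression of finite order either.

### 1.3 Outline of the Paper

Section 2 describes the model and states the results. Section 3 reduces the impossibility theorem to three lemmas, two of which are proved in Sections 4 and 5. Section 6 treats the exceptional cases, and Section 7 discusses the scope of the results. The appendices contain the household problem, the topological lemma and a local version of the lower bound.

## 2 Characterisation of Exact Aggregation

### 2.1 Preliminaries

Fix $\alpha,\beta,\rho\in(0,1)$, a depreciation rate $\delta\in[0,1]$ and $\sigma\ge0$. Productivity follows
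$$z_t=z_{t-1}^{\rho}\exp(\sigma\varepsilon_t),\qquad z_{-1}=1,$$
with independent standard Gaussian $\varepsilon_t$. Put $Z=(0,\infty)$ if $\sigma>0$ and $Z=\{1\}$ otherwise. A *history* of length $t$ is a point $h=(z_0,\dots,z_{t-1})\in Z^t$.

Each household has a labour endowment $e_t$ in a finite set $E\subset(0,\infty)$ with smallest element $e_-$ and largest element $e_+$. Endowments follow a Markov chain that is independent of productivity and whose stationary law has mean one. Its transition matrix $P$ has positive entries and is monotone, meaning that every tail sum $\sum_{e'\ge y}P_{ee'}$ is non-decreasing in $e$. Independent endowments are included.

A *capital process* is a sequence of Borel functions $K_t\colon Z^t\to(0,\infty)$. It determines the gross return and the wage,
$$R_t=1-\delta+\alpha z_tK_t^{\alpha-1},\qquad w_t=(1-\alpha)z_tK_t^{\alpha}.$$
A household with wealth $a_t$ has cash $m_t=R_ta_t+w_te_t$. It consumes $c_t$, saves $a_{t+1}=m_t-c_t\ge0$, and maximises $\mathbb E\sum_t\beta^t\log c_t$. Plans are compared through the differences of their partial sums, which is the usual comparison whenever the sums converge.

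We use primes for quantities at date $t+1$ and often suppress the history. For consumption rules $c_t(m,e;h)$ with $h\in Z^{t+1}$, define
$$\Gamma_t(a,e)=\Big(\beta\,\mathbb E\Big[\frac{R'}{c_{t+1}(R'a+w'e',e')}\,\Big|\,h,\ e_t=e\Big]\Big)^{-1},\qquad a\ge0 .\tag{2}$$
The Euler equation with the borrowing limit reads
$$c_t(m,e)=\min\big\{m,\ \Gamma_t(m-c_t(m,e),e)\big\}.\tag{3}$$

**Lemma 2.1 (Household Problem).** *For every capital process, (3) has exactly one Borel solution with $(1-\beta)m\le c_t\le m$. It generates the almost surely unique optimal plan and has the following properties.*

1. *Both $c_t$ and $\Gamma_t$ are concave, continuous and non-decreasing in their first argument, and non-decreasing in $e$.*
2. *They depend on $h$ only through $z_t$ and the functions $K_{t+1+k}(h,\cdot)$, $k\ge0$.*
3. *If all $K_t$ are continuous, then they are jointly continuous in their first argument and $h$.*

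The proof is in Appendix A. We write $g_t(m,e)=m-c_t(m,e)$ for the savings rule and $m_t^*(e)=\Gamma_t(0,e)>0$ for its *threshold*. The rule is convex in $m$ and vanishes exactly for $m\le m_t^*$. Above the threshold it is the inverse of $a\mapsto a+\Gamma_t(a,e)$.

The population is a continuum. Initially it consists of finitely many *types* $i\in I_0$, each with a mass $p_i>0$, a wealth $x_i\ge0$ and a previous endowment $e_i$. The masses sum to one, the endowments have the stationary law, and mean wealth is positive. The types at date $t+1$ are the pairs $(i,e)\in I_{t+1}=I_t\times E$. Such a pair has mass $p_iP_{e_ie}$, previous endowment $e$ and wealth
$$x_{(i,e)}=g_t(R_tx_i+w_te,\,e).$$
For $h\in Z^t$ we write $x(h)=(x_i(h))_{i\in I_t}$. The *wealth distribution* $\mu_t(h)$ places mass $p_i$ at $(x_i(h),e_i)$.

**Definition 2.2 (Equilibrium).** A capital process is an equilibrium if $K_t(h)=\sum_{i\in I_t}p_ix_i(h)$ for all $t$ and $h\in Z^t$. It is continuous if all $K_t$ are continuous.

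For a continuous capital process, $x(h)$ is continuous too. It then makes no difference whether markets clear for all histories or almost surely.

**Definition 2.3 (Exact Aggregation).** An equilibrium aggregates exactly with $n$ variables if there are functions $s_t\colon Z^t\to\mathbb R^n$, and maps $H_t$ on $s_t(Z^t)\times Z$ and $\kappa_t$ on $s_t(Z^t)$, such that
$$s_{t+1}=H_t(s_t,z_t)\quad\text{and}\quad K_t=\kappa_t(s_t)$$
at all dates and histories.

**Definition 2.4 (Sufficiency).** Two histories $h,\tilde h\in Z^t$ are equivalent if $K_{t+k}(h,\zeta)=K_{t+k}(\tilde h,\zeta)$ for all $k\ge0$ and all continuations $\zeta\in Z^k$. A map $S$ on $Z^t$ is sufficient if $S(h)=S(\tilde h)$ implies that $h$ and $\tilde h$ are equivalent.

### 2.2 The Main Result

**Theorem 2.5.** *If an equilibrium aggregates exactly with finitely many variables, then one or more of the following holds.*

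* **R1. Full Depreciation:** $\delta=1$.
* **R2. Missing Risk:** $\sigma=0$ *or* $|E|=1$.
* **R3. Missing Regularity:** *some $H_t$ or $\kappa_t$ is discontinuous.*

Under R1, capital income and labour income are both proportional to output, so a shock can simply rescale the economy. Under R2 there is either nothing to remember or no new wealth level in which to record it. Under R3 the whole history can be hidden in the digits of one number.

Theorem 2.5 follows from a quantitative statement. We equip probability measures with the Prokhorov metric.

**Theorem 2.6.** *Let $\delta<1$, $\sigma>0$ and $|E|\ge2$. In every continuous equilibrium and for every $t\ge1$:*

1. *a continuous sufficient map $S\colon Z^t\to\mathbb R^n$ has $n\ge t$;*
2. *the set $\mu_t(Z^t)$ has Hausdorff dimension at least $t$. In particular, if it lies in the range of a locally Lipschitz map defined on a subset of $\mathbb R^n$, then $n\ge t$.*

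The reverse result explains why each restriction appears.

**Theorem 2.7.**

1. *If $\delta=1$, there is an equilibrium that aggregates exactly with one variable and continuous maps.*
2. *If $\sigma=0$, every equilibrium has this property. If $|E|=1$ and all households start with the same wealth, there is an equilibrium with this property.*
3. *Every equilibrium aggregates exactly with one variable and Borel maps.*

### 2.3 High-Level Proof Strategy

Take two households whose endowments differ only at date $k$. The gap between their wealth levels depends on $z_k$. As long as neither reaches the borrowing limit, later periods change this gap by a bounded factor. After $t$ periods we thus have $t$ gaps that can be varied independently. They play the role of the segment lengths in [16].

It remains to show that a forecaster needs to know these gaps. Future capital is a convex function of the current wealth levels. For every type with positive wealth we find future shocks that bring one of its descendants exactly to the threshold. This puts a kink into the convex function at the wealth of that type. Only countably many wealth vectors are compatible with all the resulting market clearing conditions.

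A continuous statistic with fewer than $t$ components is constant on a connected set along which one of the gaps changes. It therefore cannot be sufficient.

## 3 Proof of the Main Result (Theorems 2.5 and 2.6)

The following assumption is in force in Sections 3 to 5, except in the deduction of Theorem 2.5.

**Assumption 3.1.** We have $\delta<1$, $\sigma>0$ and $|E|\ge2$, and $(K_t)$ is a continuous equilibrium.

**Lemma 3.2 (Independent Gaps).** *For every $t\ge1$ there is a cube $Q=[\underline z,\bar z]^t\subset Z^t$ such that $x(h)\ne x(\tilde h)$ whenever $h$ and $\tilde h$ lie on opposite faces of $Q$.*

**Lemma 3.3 (Countability).** *On any set of pairwise equivalent histories, $x(h)$ takes at most countably many values.*

These are proved in Sections 4 and 5. The third ingredient is a classical consequence of dimension theory, derived in Appendix B.

**Lemma 3.4 (Crossing).** *Let $S$ be a continuous map from a closed $t$-dimensional cube $Q$ to a metric space. If $S(Q)$ has Hausdorff dimension less than $t$, then $S$ is constant on a connected set $\Lambda\subseteq Q$ that meets two opposite faces.*

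*Proof of Theorem 2.6.* Take $Q$ from Lemma 3.2. Let $S$ be either a continuous sufficient map or the continuous map $\mu_t$. Suppose that $S(Q)$ has Hausdorff dimension less than $t$, and take $\Lambda$ from Lemma 3.4.

The set $x(\Lambda)$ is countable. For a sufficient map this is Lemma 3.3. For $\mu_t$ it holds because every $x_i(h)$ is one of the finitely many wealth levels of the same measure. The set $x(\Lambda)$ is also connected, so it is a single point. This contradicts Lemma 3.2.

Hence $S(Q)$ has Hausdorff dimension at least $t$. Subsets of $\mathbb R^n$ and their locally Lipschitz images have Hausdorff dimension at most $n$ [16, Appendix A], which gives both claims. ∎

*Proof of Theorem 2.5.* Suppose that R1, R2 and R3 all fail. By induction every $s_t$ is continuous, and hence so is every $K_t$. Two histories with the same value of $s_t$ produce the same later values under any common continuation, so $s_t$ is sufficient. Theorem 2.6 with $t=n+1$ gives a contradiction. ∎

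## 4 Proof of Lemma 3.2: Independent Gaps

### 4.1 Bounds That Hold in Every Equilibrium

Put $y'=w'e'/R'$, so that next period's cash is $R'(a+y')$. We have $y'\le\lambda K_{t+1}$ with $\lambda=(1-\alpha)e_+/\alpha$. Inserting $(1-\beta)m\le c_{t+1}\le m$ into (2) gives
$$\frac{1-\beta}{\beta}\,a\ \le\ \frac{1-\beta}{\beta}\Big(\mathbb E\frac1{a+y'}\Big)^{-1}\le\ \Gamma_t(a,e)\ \le\ \frac{a+\lambda K_{t+1}}{\beta}.\tag{4}$$
This holds for every capital process and all parameter values.

A concave function that lies above $(1-\beta)m$ on $(0,\infty)$ has all its slopes at least $1-\beta$. Together with the convexity of $g_t$, this yields
$$\frac{g_t(m)}{m}\le\frac{g_t(m)}{m-m_t^*}\le\frac{g_t(\tilde m)-g_t(m)}{\tilde m-m}\le\beta\qquad\text{for } m_t^*<m<\tilde m,\tag{5}$$
where $e$ is fixed.

Aggregate cash is $M_t=(1-\delta)K_t+z_tK_t^\alpha$. A household that has cash $m$ and saves $b$ satisfies $b\le\beta m$ and $m\le b+\Gamma_t(b,e)$. Averaging over the population and using (4), we obtain
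$$\theta M_t\le K_{t+1}\le\beta M_t,\qquad\theta=\frac{\beta}{1+\beta+\lambda}.\tag{6}$$

In a deep recession, households behave almost as if they had no labour income.

**Lemma 4.1.** *As $z_t\to0$ we have $\Gamma_t(a,e)-\frac{1-\beta}{\beta}a\to0$, uniformly as long as $a$ and $K_{t+1}$ stay bounded.*

*Proof.* Consider a household that carries $a$ into date $t+1$ and then acts optimally. Let $X_j=c_{t+j}/(R_{t+1}\cdots R_{t+j})$. Iterating (3) and applying Jensen's inequality gives
$$1/\Gamma_t(a,e)\ge\beta^j\,\mathbb E[1/X_j]\ge\beta^j/\mathbb E X_j .$$
The budget constraints and $R_s\ge1-\delta$ therefore imply
$$\Gamma_t(a,e)\sum_{j=1}^N\beta^j\le\mathbb E\sum_{j=1}^NX_j\le a+e_+\sum_{j=1}^N(1-\delta)^{-j}\,\mathbb E w_{t+j}.$$
Write $z_{t+j}=z_t^{\rho^j}\xi_j$. The $\xi_j$ are jointly log-normal, and their law does not depend on the history. By (6) we have $1+K_{s+1}\le(1+K_s)(1+z_s)$. For $z_t\le1$ it follows that
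$$w_{t+j}\le z_t^{\rho^j}\,(1+K_{t+1})\,\xi_j\prod_{0<l<j}(1+\xi_l).$$
Thus $\mathbb Ew_{t+j}\to0$ uniformly for each $j$. Taking first $N$ large and then $z_t$ small proves the upper estimate. The lower estimate is in (4). ∎

### 4.2 Creating One Gap

**Lemma 4.2.** *Fix $B\ge1$. Consider histories with $K_t\in[1/B,B]$ and a household with wealth $a\in[1/B,B]$. Let $b_e=g_t(R_ta+w_te,e)$.*

1. *As $z_t\to0$, we have $b_e\to\beta(1-\delta)a$ uniformly, for every $e\in E$.*
2. *There are $\eta,\bar z>0$, depending only on $B$ and the parameters, such that $|b_{e_+}-b_{e_-}|\ge\eta z_t$ whenever $z_t\le\bar z$.*

*Proof.* Let $z=z_t\le1$. By (6), $K_{t+1}$ lies in a fixed compact subset of $(0,\infty)$. The cash $m$ tends to $(1-\delta)a$. Lemma 4.1 gives $m\le b_e+\Gamma_t(b_e,e)=b_e/\beta+o(1)$, and we know that $b_e\le\beta m$. This proves the first claim.

For the second claim, write $b_\pm$ and $m_\pm$ for savings and cash at endowment $e_\pm$. For small $z$ these are bounded above and bounded away from zero. The difference $m_+-m_-=w_t(e_+-e_-)$ lies between two positive multiples of $z$.

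Suppose first that the rows $P_{e_+}$ and $P_{e_-}$ coincide. Then both endowments have the same savings rule, and the claim follows from (5).

Now suppose that the rows differ. Put $u(e')=1/c_{t+1}(R'b_-+w'e',e')$. Summation by parts gives
$$\frac1{\Gamma_t(b_-,e_-)}-\frac1{\Gamma_t(b_-,e_+)}=\beta\sum_{e'<e''}\pi(e'')\,\mathbb E\big[R'\big(u(e')-u(e'')\big)\big].$$
The sum runs over consecutive elements of $E$, and $\pi(e'')=\sum_{f\ge e''}(P_{e_+f}-P_{e_-f})$. All these weights are non-negative, and at least one is positive. Consumption is non-decreasing in the endowment and has slope at least $1-\beta$ in cash, so
$$u(e')-u(e'')\ge\frac{(1-\beta)\,w'\,(e''-e')}{(R'b_-+w'e_+)^2}.$$
On the event $|\varepsilon_{t+1}|\le1$, the denominator is bounded and $w'$ is at least a positive multiple of $z^\rho$. Moreover $R'\ge1-\delta$, and by (4) both values of $\Gamma_t$ are bounded away from zero. Hence
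$$\Gamma_t(b_-,e_+)\ge\Gamma_t(b_-,e_-)+\eta_1z^\rho$$
for some $\eta_1>0$.

A household with endowment $e_+$ saves exactly $b_-$ when its cash is $\hat m=b_-+\Gamma_t(b_-,e_+)$. We have shown that $\hat m\ge m_-+\eta_1z^\rho$. Since $\rho<1$, this gives $\hat m\ge m_++\eta_1z^\rho/2$ for small $z$. By (5),
$$b_--b_+\ge\frac{b_+}{m_+}\,(\hat m-m_+)\ge\eta z .\qquad∎$$

### 4.3 Creating Many Gaps

*Proof of Lemma 3.2.* Choose an initial type with positive wealth. Applying (6) and Lemma 4.2(1) at the dates $0,\dots,t-1$ in turn, we find $B$ and $\bar z\le1$ with the following property. Along every history in $(0,\bar z]^t$, capital and the wealth of all descendants of this type stay in $[1/B,B]$ up to date $t$. Decrease $\bar z$ so that Lemma 4.2(2) also applies.

Let $j\in I_t$ be the descendant that receives $e_-$ at every date. For $0\le k<t$, let $j_k$ be the descendant that receives $e_+$ at date $k$ and $e_-$ otherwise. Put
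$$d_k(h)=|x_{j_k}(h)-x_j(h)|.$$
These two households have the same wealth at date $k$. By Lemma 4.2, their gap at date $k+1$ is at least $\eta z_k$ and tends to zero uniformly as $z_k\to0$. At each later date they are subject to the same map $a\mapsto g_s(R_sa+w_se_-,e_-)$. By (5), this map multiplies their gap by a factor between two positive constants.

So there is $\eta_2>0$ with $d_k\ge\eta_2z_k$ on $(0,\bar z]^t$, and $d_k\to0$ as $z_k\to0$, uniformly in the other coordinates. Choose $\underline z<\bar z$ such that, for every $k$, we have $d_k<\eta_2\bar z$ when $z_k=\underline z$. Then $d_k$ takes disjoint sets of values on the faces $z_k=\underline z$ and $z_k=\bar z$. ∎

## 5 Proof of Lemma 3.3: Countability

### 5.1 The Kink of the Savings Rule

**Lemma 5.1.** *The right derivative of $g_t(\cdot,e)$ at $m_t^*(e)$ is positive. There is $\gamma>0$, depending only on the parameters, such that*
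$$m_t^*(e)\ge\frac{\gamma K_t}{1+K_t^{1-\alpha}z_t^{-\rho}}.\tag{7}$$

*Proof.* The formulas for prices give
$$\frac1{y'}\le\frac{K_{t+1}^{-1}+K_{t+1}^{-\alpha}/z'}{(1-\alpha)e_-}.$$
In particular, $1/y'$ has a finite conditional second moment. We have $\mathbb E[1/z']=z_t^{-\rho}\exp(\sigma^2/2)$, and (6) gives $K_{t+1}\ge\theta(1-\delta)K_t$. Now (7) follows from (4) with $a=0$.

By concavity, $c_{t+1}(R'(a+y'),e')\le(1+a/y')\,c_{t+1}(R'y',e')$. Using $1/(1+v)\ge1-v$, we get
$$\frac1{\Gamma_t(a,e)}\ge\frac1{\Gamma_t(0,e)}-\frac{\beta a}{1-\beta}\,\mathbb E\big[(y')^{-2}\big].$$
Thus $a+\Gamma_t(a,e)=m_t^*(e)+O(a)$ as $a\to0$, and the inverse function has a positive right derivative. ∎

### 5.2 Reaching the Borrowing Limit

Even the richest type has descendants that can be driven to the borrowing limit. To see this we use a long recession in which households keep expecting a recovery that does not come.

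**Lemma 5.2.** *Let $h\in Z^t$ and $i\in I_t$ with $x_i(h)>0$. There are a finite continuation of $h$ and a sequence of endowments along which a descendant of $i$ saves nothing at some date.*

*Proof.* Suppose that all descendants save a positive amount in all continuations. By Lemma 4.2 we can choose $z_t$ so that two children of $i$ have different wealth. Let $\tilde p$ be the mass of the richer child.

*Choice of the shocks.* For $s>t$ we choose $z_s$ recursively so that
$$z_sK_s^{\alpha-1}\le1-\beta\qquad\text{and}\qquad 2w_se_+\le m_s^*(e)\quad\text{for all } e\in E.\tag{8}$$
For a given $K_s$, every sufficiently small $z_s$ will do. Indeed $w_s$ is proportional to $z_s$, whereas the bound (7) is of order $z_s^\rho$.

If $K_s$ is small enough, the particular value $z_s=K_s^{(1-\alpha)/\rho}$ also satisfies (8). For this value (7) gives
$$m_s^*(e)\ge\gamma K_s/2,\tag{9}$$
while $w_s/K_s\le z_sK_s^{\alpha-1}=K_s^{(1-\alpha)(1-\rho)/\rho}$ is small. We use this value whenever it satisfies (8). By (6) and (8) we have $K_{s+1}\le\beta(2-\beta)K_s$, so $K_s\to0$. Hence (9) holds for all large $s$.

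*Growth of the relative gap.* From date $t+1$ on, give both children the same sequence $\omega$ of endowments. Every finite part of it has positive probability for both. Let $a_s<\tilde a_s$ be their wealth and $m_s<\tilde m_s$ their cash. Their relative gap is
$$r_s=\frac{\tilde a_s-a_s}{a_s}=\frac{\tilde m_s-m_s}{m_s-w_se_s}.$$
Both households save, so $m_s>m_s^*$. From (5) and (8) we obtain
$$r_{s+1}\ge\frac{\tilde m_s-m_s}{m_s-m_s^*}=r_s\,\frac{m_s-w_se_s}{m_s-m_s^*}\ge r_s\Big(1+\frac{m_s^*}{2m_s}\Big),\qquad r_s\le\frac{2\tilde m_s}{m_s^*}.\tag{10}$$

*Choice of the endowments.* Let $\omega$ have the law of the future endowments of the richer child. Its descendants cannot hold more than aggregate cash, so
$$\tilde p\;\mathbb E_\omega[\tilde m_s]\le M_s\le2K_s .$$
By Fatou's lemma there are a sequence $\omega$ and a number $L$ such that $\tilde m_s\le LK_s$ for infinitely many $s$.

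Along this sequence, (9) and the first estimate in (10) show that $r_s$ never decreases and infinitely often grows by a factor of at least $1+\gamma/(4L)$. Thus $r_s\to\infty$. But the second estimate gives $r_s\le4L/\gamma$ infinitely often, a contradiction. ∎

### 5.3 Placing a Kink at a Given Type

**Lemma 5.3.** *Let $h\in Z^t$ and $i\in I_t$ with $x_i(h)>0$. There are convex functions $f_j\colon[0,\infty)\to\mathbb R$, $j\in I_t$, such that*

1. *$\sum_jf_j(x_j(\tilde h))$ has the same value for all $\tilde h$ equivalent to $h$;*
2. *$f_i$ is not differentiable at $x_i(h)$.*

*Proof.* Fix the endowments $\omega\in E^N$ from Lemma 5.2. Let $U\subseteq Z^N$ be the set of continuations along which this descendant of $i$ saves a positive amount at all $N$ dates. The set $U$ is open by continuity, and $U\ne Z^N$ by the choice of $\omega$. It is non-empty, because Lemma 4.2(1) lets us keep savings positive by taking each shock small in turn.

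Since $Z^N$ is connected, $U$ has a boundary point $\zeta\notin U$. Cash and thresholds are continuous, so along $\zeta$ cash is at least the threshold at every date. Equality holds at some date. Truncate $\zeta$ and $\omega$ after the first such date, and call their new length $N$.

Freeze the prices and savings rules along $(h,\zeta)$. For $\nu\in E^N$, let $A_\nu(a)$ be the wealth at date $t+N$ of a household that starts with $a$ and receives the endowments $\nu$. This is a composition of convex non-decreasing functions, so it is convex and non-decreasing. Define
$$f_j(a)=p_j\sum_{\nu\in E^N}\mathbb P(\nu\mid e_j)\,A_\nu(a).$$
If $\tilde h$ is equivalent to $h$, then prices and savings rules along $(\tilde h,\zeta)$ are the frozen ones, by Lemma 2.1(2). Market clearing gives
$$\sum_jf_j(x_j(\tilde h))=K_{t+N}(\tilde h,\zeta)=K_{t+N}(h,\zeta),$$
which is the first claim.

The function $A_\omega$ vanishes at $x_i(h)$, and hence on $[0,x_i(h)]$. Its right derivative at $x_i(h)$ is the product of the right derivatives of its $N$ factors. The first $N-1$ of these are positive by (5), and the last is positive by Lemma 5.1. So $A_\omega$ has a kink at $x_i(h)$. It enters $f_i$ with a positive weight, and adding convex functions cannot remove a kink. ∎

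The last step is the classical argument that a convex set has only countably many vertices.

*Proof of Lemma 3.3.* There are finitely many possibilities for the set $J=\{j:x_j(h)>0\}$, so we may fix it. Let $X$ be the set of the corresponding wealth vectors, and let $x\in X$.

Apply Lemma 5.3 to every $i\in J$ and add the results. This gives convex functions $F_j$ such that $\sum_{j\in J}F_j(\tilde x_j)$ is constant for $\tilde x\in X$, and each $F_j$ with $j\in J$ has a kink at $x_j$. Choose a rational number $q_j$ strictly between the two one-sided derivatives there. For every $\tilde x\in X\setminus\{x\}$,
$$0=\sum_{j\in J}\big(F_j(\tilde x_j)-F_j(x_j)\big)>\sum_{j\in J}q_j(\tilde x_j-x_j).$$
Thus every point of $X$ is the unique maximiser over $X$ of a linear form with rational coefficients. There are only countably many such forms. ∎

## 6 Proof of the Reverse Result (Theorem 2.7)

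### 6.1 Economies with Full Depreciation

The scaling property used here is due to Werning [19]. We add a fixed point argument to cover our initial conditions.

Let $\delta=1$ and $Y_t=z_tK_t^\alpha$. For a sequence $\tau\in[\theta,\beta]^{\mathbb N_0}$, with $\theta$ as in (6), define a capital process by $K_{t+1}=\tau_tY_t$. Then $R_{t+1}Y_t/Y_{t+1}=\alpha/\tau_t$. A household that saves $bY_t$ has cash
$$\big(\alpha b/\tau_t+(1-\alpha)e_{t+1}\big)Y_{t+1}$$
in the next period. In units of output, the iterates of Appendix A therefore do not depend on the history, and they are continuous in cash and $\tau$. They converge to the solution from above and from below. Hence $g_t(m,e)=Y_t\,\hat g_t(m/Y_t,e;\tau)$ with continuous $\hat g_t$.

Define random variables over the population as follows. Start from $\hat m_0=\alpha a_0/K_0+(1-\alpha)e_0$ and put $b_t=\hat g_t(\hat m_t,e_t;\tau)$. Let $\hat m_{t+1}$ be $\alpha b_t/\tau_t+(1-\alpha)e_{t+1}$ divided by its mean. Every $\hat m_t$ has mean one, so
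$$\Phi(\tau)_t=\max\{\theta,\mathbb E b_t\}$$
defines a continuous self-map of $[\theta,\beta]^{\mathbb N_0}$. By the Schauder–Tychonoff theorem it has a fixed point $\tau$.

If $\mathbb Eb_t<\theta$, then $\tau_t=\theta$, and (4) gives
$$1=\mathbb E\hat m_t\le\mathbb Eb_t+(\mathbb Eb_t+\lambda\theta)/\beta<1.$$
Hence $\mathbb Eb_t=\tau_t$ for all $t$. The means by which we divided are then equal to one, so $\hat m_tY_t$ is the true cash of the households and markets clear. We can take $s_t=K_t$ and $H_t(s,z)=\tau_tzs^\alpha$.

### 6.2 Economies with One Source of Risk

If $\sigma=0$, there is only one history of each length, and constant maps $H_t$ and $\kappa_t$ suffice.

If $E=\{1\}$ and all households are identical, we obtain the stochastic growth model of [5]. Put $F(a,z)=(1-\delta)a+za^\alpha$, so that $\alpha F\le a\,\partial_aF\le F$. We run the iteration of Appendix A for a planner, with $F(a,z')$ in place of $R'a+w'$ and $\partial_aF(a,z')$ in place of $R'$. Concavity of the iterates is not needed.

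The function $\Gamma$ is again continuous and non-decreasing, and now $(1-\beta)a/\beta\le\Gamma(a)\le a/(\alpha\beta)$. Since $F$ is concave, the budget identity used for (11) becomes an inequality in the required direction. The two monotone limits therefore agree and define a continuous rule $\bar c(m,z)\ge(1-\beta)m$.

Set $K_{t+1}=F(K_t,z_t)-\bar c(F(K_t,z_t),z_t)$. A household with wealth $K_t$ has cash $F(K_t,z_t)$ and earns the return $\partial_aF(K_t,z_t)$. The planner's plan satisfies this household's Euler equation and is optimal by (11). Markets thus clear almost surely, and everywhere by continuity. Again $s_t=K_t$ works.

### 6.3 Aggregation Without Continuity

We may assume $\sigma>0$. Put $s_0=0$, and for $t\ge1$ let $s_t\colon Z^t\to\mathbb R$ be a Borel isomorphism. Then $H_t(s,z)=s_{t+1}(s_t^{-1}(s),z)$ and $\kappa_t=K_t\circ s_t^{-1}$ satisfy Definition 2.3. This completes the proof of Theorem 2.7. ∎

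## 7 Discussion

With partial depreciation and both sources of risk, every period adds one dimension to the information needed for exact forecasts. Each reachable distribution is again finitely supported, so the argument can be restarted after any history. Exact aggregation therefore cannot set in after a transient either.

We neither prove nor need the existence of a continuous equilibrium in the general case. A continuous exact law of motion would itself define one, and Theorem 2.6 would then rule it out.

The results concern exactness. They give no lower bound on the size of forecast errors and are compatible with the very good fit reported in [15]. The proof uses the full support of the log-normal shocks. Appendix C removes the deep recessions from the past for Markov equilibria, but Lemma 5.2 still uses them in the future. The case of shocks confined to a bounded interval remains open. With two-valued shocks, as in the original calibration of [15], there are finitely many histories of each length, and Definition 2.3 is trivially satisfied.

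We have also not treated other utility functions or initial distributions with infinite support. For the latter, the counting argument in Section 5.3 would need a replacement.

## A The Household Problem

We prove Lemma 2.1 by monotone iteration of the Euler equation, following Coleman [10]. The concavity statement goes back to Carroll and Kimball [7].

**Existence.** Let $\mathcal C$ consist of the sequences of Borel rules with $(1-\beta)m\le c_t\le m$ that are concave and non-decreasing in $m$ and non-decreasing in $e$. For $c\in\mathcal C$ define $\Gamma_t$ by (2). The integrand is at most $R'/((1-\beta)w'e_-)$, which is integrable. Hence $\Gamma_t$ is positive, continuous and non-decreasing in $a$, and it satisfies (4). It is concave in $a$, because a weighted harmonic mean is a concave non-decreasing function of its arguments. It is non-decreasing in $e$, because $P$ is monotone. Put
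$$(Tc)_t(m,e)=\max\{v\in[0,m]:v\le\Gamma_t(m-v,e)\}.$$
This is the unique solution of $v=\min\{m,\Gamma_t(m-v,e)\}$.

The value $v=(1-\beta)m$ is admissible by (4). The admissible pairs $(m,v)$ form a convex set, and the set of admissible $v$ grows with $m$ and $e$. So $T$ maps $\mathcal C$ to itself, and it preserves the pointwise order.

The iterates starting from $c_t=m$ therefore decrease, and those starting from $c_t=(1-\beta)m$ increase. Both limits belong to $\mathcal C$. The corresponding functions $\Gamma_t$ converge by dominated convergence, and locally uniformly in $a$ by Dini's theorem. Thus both limits solve (3).

**Optimality and uniqueness.** Fix a date, a history, an endowment and an amount of cash, and count time from there. Consider a plan with $c_k\ge(1-\beta)m_k$ and
$$1/c_k\ge\beta\,\mathbb E_k[R_{k+1}/c_{k+1}],\qquad\text{with equality if } a_{k+1}>0 .$$
Every solution of (3) within the stated bounds generates such a plan. Let $(\tilde c_k,\tilde a_{k+1})$ be any feasible plan with the same initial cash. The ratios $\tilde m_k/c_k$ are integrable by induction, since
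$$\mathbb E[\tilde m_{k+1}/c_{k+1}]\le\beta^{-1}\,\mathbb E[\tilde m_k/c_k]+(1-\beta)^{-1}.$$
With $\Delta_k=\tilde a_k-a_k$ and $\Delta_0=0$, the budget identity is $\tilde c_k-c_k=R_k\Delta_k-\Delta_{k+1}$. Hence
$$\sum_{k=0}^N\beta^k\Big(\frac{\tilde c_k}{c_k}-1\Big)=\sum_{k=0}^{N-1}\beta^k\Delta_{k+1}\Big(\frac{\beta R_{k+1}}{c_{k+1}}-\frac1{c_k}\Big)-\beta^N\frac{\Delta_{N+1}}{c_N}.$$
The conditional expectation of each bracket on the right is non-positive. It vanishes unless $a_{k+1}=0$, and in that case $\Delta_{k+1}\ge0$. Since $a_{N+1}/c_N\le\beta/(1-\beta)$, we conclude that
$$\mathbb E\sum_{k=0}^N\beta^k\Big(\frac{\tilde c_k}{c_k}-1\Big)\le\frac{\beta^{N+1}}{1-\beta}.\tag{11}$$
As $\log v<v-1$ for $v\ne1$, the first plan is optimal, and every plan that differs from it with positive probability is strictly worse.

If both plans come from solutions of (3), we add (11) to its counterpart with the roles exchanged. All resulting summands are non-negative, and letting $N\to\infty$ gives $\tilde c_0=c_0$. The solution is therefore unique.

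**Dependence on the history.** Property 2 holds for every iterate and passes to the limit. Now let the capital process be continuous. Write $z'=z_t^\rho\exp(\sigma\varepsilon_{t+1})$. The bound on the integrand in (2) is then locally uniform in the history, so every iterate is jointly continuous. The solution is both a decreasing and an increasing limit of continuous functions, and hence is continuous. Dominated convergence gives the same for $\Gamma_t$. ∎

## B Fibres of Maps on a Cube

We use two classical theorems; see [14, Chapters IV, V and VII].

* *Szpilrajn's theorem.* The covering dimension of a compact metric space is at most its Hausdorff dimension.
* *Lebesgue's covering theorem.* Suppose that finitely many relatively open sets cover a closed $t$-dimensional cube and that no point lies in more than $t$ of them. Then one of the sets meets two opposite faces.

*Proof of Lemma 3.4.* The compact space $S(Q)$ has covering dimension at most $t-1$. For each $l$ it therefore has a finite open cover by sets of diameter less than $1/l$, with no point in more than $t$ of them. The connected components of their preimages form an open cover of $Q$ with the same bound on the multiplicity.

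Pass to a finite subcover. By Lebesgue's theorem one of its members, $\Lambda_l$, meets two opposite faces. Along a subsequence the pair of faces is fixed, and the closures of the $\Lambda_l$ converge in the Hausdorff metric to a compact set $\Lambda$. This set is connected and meets both faces, and $S(\Lambda)$ has diameter zero. ∎

## C Histories Without Deep Recessions

The cube in Lemma 3.2 consists of very unfavourable histories. For equilibria of the kind considered in [15], the lower bound also holds locally at ordinary histories.

Call an equilibrium *Markov* if every $\mu_t$ is sufficient. Call $h\in Z^t$ *active* if the following conditions hold at each date $k<t$.

* Every type with positive wealth saves a positive amount for at least one endowment.
* Some type saves two different positive amounts for two endowments.

**Proposition C.1.** *Let Assumption 3.1 hold and let the equilibrium be Markov. Then Theorem 2.6 remains true with $Z^t$ replaced by any $t$-dimensional cube of active histories, however small.*

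*Proof.* By Lemma 3.4 it suffices to show that a non-empty connected set $\Lambda$ of equivalent active histories is a single point. We use induction on $t$, the case $t=0$ being trivial. Put $k=t-1$. By Lemma 3.3 the wealth vector at date $t$ is constant on $\Lambda$.

On $\Lambda$ the function $\Gamma_k$ depends on the history only through $z=z_k$. Formula (2), with the common future prices and rules, defines it for all $z>0$, and we write $\Gamma(a,e;z)$. For $a>0$ its reciprocal is a Gaussian convolution of a bounded positive function, evaluated at $\rho\log z$. Hence it is real-analytic in $z$. It is bounded by (4), and the proof of Lemma 4.1 shows that it tends to $(1-\beta)a/\beta$ as $z\to0$.

For each $(i,e)\in I_t$ with $x_{(i,e)}>0$ put
$$m_{ie}(z)=x_{(i,e)}+\Gamma(x_{(i,e)},e;z).$$
By the Euler equation, $R_kx_i+w_ke=m_{ie}(z_k)$ on $\Lambda$. Choose a type $j\in I_k$ and endowments $e,\tilde e$ with different positive savings, and set
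$$W=\frac{m_{je}-m_{j\tilde e}}{e-\tilde e}.$$
For each $i\in I_k$, choose an endowment $f$ with positive saving and set $V_i=m_{if}-fW$. If there is none, set $V_i=0$; the histories are active, so in this case $x_i=0$. Finally put
$$\bar K=\frac1{1-\delta}\Big(\sum_ip_iV_i-\frac{\alpha}{1-\alpha}W\Big).$$
These are bounded analytic functions of $z$. On $\Lambda$ we have $w_k=W(z_k)$, $R_kx_i=V_i(z_k)$ and $K_k=\bar K(z_k)$. Consequently $z=z_k$ solves
$$W(z)=(1-\alpha)\,z\,\bar K(z)^\alpha .\tag{12}$$

Suppose that $z_k$ is not constant on $\Lambda$. Then (12) holds on an interval. By analyticity it holds on the largest surrounding interval on which $\bar K>0$. Let $z_*$ be the left endpoint of that interval.

* If $z_*=0$, then (12) gives $W(z)\to0$ as $z\to0$. But the limit is $(x_{(j,e)}-x_{(j,\tilde e)})/(\beta(e-\tilde e))\ne0$.
* If $z_*>0$, then $\bar K(z_*)=W(z_*)=0$, and hence $\sum_ip_iV_i(z_*)=0$. But when $W$ vanishes, all $V_i$ are non-negative and $V_j$ is positive.

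Both cases are impossible, so $z_k$ is constant on $\Lambda$. Then $K_k$, $R_k$ and all $x_i$ with $i\in I_k$ are constant too, and so is $\mu_k$. By the Markov property, deleting the last coordinate turns $\Lambda$ into a connected set of equivalent active histories of length $k$. This set is a single point by induction, and therefore so is $\Lambda$. ∎
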